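# Revenue Maximization When Budgeted Bidders Can Walk Away

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller has $m$ items and $n$ independent additive bidders with hard budgets. Each bidder's values and budget come from a finitely supported distribution and may be arbitrarily correlated. Ex-post individual rationality ensures that a truthful bidder never wants to back out. It does not stop a bidder from lying and then backing out when the lie turns out badly.

We determine what this freedom costs, relative to the best Bayesian incentive compatible, ex-post individually rational, ex-post budget respecting auction. The worst-case revenue loss is a factor of $(1+o(1))\ln m$. The upper bound holds even if bidders may return any subset of their items at itemized prices. The lower bound holds even if they may only reject the whole outcome, their values are independent, and their budgets are public and equal.

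If no item is worth more to a bidder than $\lambda\ge2$ times her budget, the worst-case cost of all-or-nothing withdrawal is $\Theta(\min\{\lambda,\ln m\})$. In particular, it is constant without budgets. Finally, when budgets cannot be overstated, we give a polynomial-time 3-approximation to the best auction that withstands returns.

## 1 Introduction

Buyers back out of deals: auction winners default, and shoppers send back part of an order. Mechanism design usually accounts for this by requiring ex-post individual rationality (IR), meaning that a truthful bidder never pays more than her bundle is worth. For additive bidders without budgets, this requirement costs no revenue [9].

Daskalakis, Devanur and Weinberg [8] study Bayesian incentive compatible (BIC) auctions that are ex-post IR and also respect budgets ex-post. Their optimal auction charges a bidder either nothing or as much as her report permits, and a coin toss may decide which. A bidder who is free to leave could inflate her report and stay only when the bill is zero. Neither constraint rules this out. BIC covers lying without leaving, and ex-post IR covers leaving without lying.

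How much of the optimal revenue survives if bidders really can leave? *Our main result is that, for independent additive bidders with budgets, the worst-case loss is a factor of $(1+o(1))\ln m$ under each of two rights:*

- ***withdrawal:*** *a bidder may reject her bundle and pay nothing;*
- ***returns:*** *the bill is itemized, and she may keep and pay for any subset.*

The upper bound is independent of the number of bidders, the number of types and the range of values. It allows any correlation among a bidder's values and budget. The obvious auctions that tolerate withdrawal, selling separately and selling the grand bundle, guarantee no positive fraction of the optimum even for one bidder and two correlated items [14].

The two rights are costly for different reasons. Returns already cost $\ln m$ with one bidder whose budget never binds. Withdrawal costs only a constant factor unless there are many bidders and some values far exceed budgets.

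### 1.1 Overview of Techniques

We separate what motivates a bidder from what she pays for. With probability about $1/\ln m$, she is offered the lottery that a given BIC auction assigns to her report. Otherwise she usually enters a *shop*, whose job is to collect the price of that lottery.

The difficulty is that a bidder would like this price to be attached to items that she plans to return. In the shop she therefore divides a fixed number of tokens among the items. The probability that an item is offered is logarithmic in its tokens, while its expected price is linear in them. As long as her values are large enough, she wants to spend every token on items that she keeps. The shop then acts as a fee that she does not wish to avoid. Section 2.2 makes this exact for one bidder.

With many bidders, duality replaces competition by item costs. Bidders may now prefer another type's lottery, and their budgets may bind in the shop. Section 3.1 shows that both effects are of lower order.

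The lower bound uses one prize that everybody values far above their budget. Chances to win it work as a rebate that costs the seller almost nothing, and they let her extract the full value of all other items. Once bidders can withdraw, they can claim the rebate without buying.

### 1.2 Related Work

Our model and benchmark are those of [8]. Constraints against lying and then quitting are known as veto constraints; see Forges [10] and Compte and Jehiel [7], who study trade and bargaining. Krähmer and Strausz [16] study withdrawal by a buyer who learns her value after contracting. Berzack, Oshman and Talgam-Cohen [4] consider an opposite behavior, in which buyers avoid bids that might violate ex-post IR.

The closest work is by Haberman, Jagadeesan and Yang [12], who study itemized returns for one buyer. They show that selling separately is optimal for independent values, and approximately optimal under weak correlation. Combined with the gap between bundling and separate sales [13], this points to a logarithmic cost of returns, and we claim no novelty for that lower bound. Under arbitrary correlation, simple pricing is unboundedly far from optimal [5, 14]. We know of no earlier bound on the cost of returns in terms of $m$ alone, even for one buyer and two items.

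We use several known ideas. The passage from one bidder to many follows Alaei [1]. Discounting prices to control a bidder's change of choice is an argument attributed to Nisan [2]. The shop combines random prices on a logarithmic scale [3], the logarithmic scoring rule [11], and the linking of decisions by a quota [15]. Section 3.3 uses entry fees in the manner of [6, 18], and Section 3.4 uses the slot argument of Shmoys and Tardos [17].

### 1.3 Conclusions and Future Work

With budgets, ex-post IR is a much weaker requirement than a right to leave. In the worst case, granting itemized returns as well costs asymptotically nothing more. Our bounds leave the second-order term open, and the constant hidden in the many-bidder upper bound is large. We also do not know whether the best withdrawal-proof auction can always be approximated within a constant factor in polynomial time.

## 2 Preliminaries

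We first define the three revenues that we compare. We then reduce the problem to one bidder (Section 2.1) and present the shop in its simplest form (Section 2.2). For $h\in\mathbb R_+^m$, write $h(S)=\sum_{j\in S}h_j$ and $|h|=h([m])$. Let $y^+=\max\{y,0\}$, and let $H_k$ be the $k$th harmonic number.

**Bidders.** A type $t=(v,b)$ consists of additive values $v\in\mathbb R^m_+$ and a budget $b\ge0$. Types are independent across bidders and have finite supports.

As in [8], there are two versions of the model. With *unverified* budgets, every report in the bidder's support is *admissible*. With *verified* budgets, as under a proof-of-funds requirement, $(v',b')$ is admissible for $(v,b)$ exactly when $b'\le b$. Unless stated otherwise, each result holds in both versions, with the same version used for all quantities in it. For public budgets the versions coincide.

**Mechanisms.** A mechanism awards each item at most once. It is *feasible* if the bundle $S$ and payment $q$ of a bidder who reports $(v,b)$ always satisfy $0\le q\le\min\{b,v(S)\}$. Thus it is ex-post IR, respects budgets ex-post, and makes no positive transfers. For a given bidder, $x(t)\in[0,1]^m$ and $p(t)$ denote her allocation probabilities and expected payment when she reports $t$ and the others are truthful.

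Each condition below is required for every bidder, every type $t=(v,b)$ and every report $s$ admissible for $t$. Expectations are over the outcome $(S,q)$ of reporting $s$.

**Definition 1 (BIC).** A feasible mechanism is BIC if
$$v\cdot x(t)-p(t)\ge v\cdot x(s)-p(s).$$

**Definition 2 (Withdrawal-Proof).** A feasible mechanism is withdrawal-proof if
$$v\cdot x(t)-p(t)\ge \mathbb E\big[(v(S)-q)^+\,\mathbf 1\{q\le b\}\big].$$

**Definition 3 (Return-Proof).** A feasible mechanism is return-proof if every outcome comes with item prices $\pi\ge0$ such that $q=\pi(S)$, and
$$v\cdot x(t)-p(t)\ge \mathbb E\Big[\max_{T\subseteq S,\ \pi(T)\le b}\big(v(T)-\pi(T)\big)\Big].$$

Let $\mathrm{OPT}$, $\mathrm{WD}$ and $\mathrm{RET}$ be the suprema of expected revenue over these three classes. We always have $\mathrm{RET}\le\mathrm{WD}$. With verified budgets, every outcome of an admissible report is affordable, so also $\mathrm{WD}\le\mathrm{OPT}$.

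**The benchmark.** For the upper bounds, fix any BIC mechanism with revenue $R>0$. Let $R_i$ be its revenue from bidder $i$, and let $\bar x_i=\mathbb E[x_i(t_i)]$, so that $\sum_i\bar x_{ij}\le1$. Add a null report $\emptyset$, admissible for everyone, with $x(\emptyset)=0$ and $p(\emptyset)=0$. Feasibility and BIC give
$$p(t)\le b,\qquad p(t)\le\sum_jx_j(t)\min\{v_j,b\},\tag{1}$$
$$v\cdot x(t)-v\cdot x(s)\ge p(t)-p(s)\quad\text{for all admissible }s.\tag{2}$$

### 2.1 Reduction from Many Bidders to One

An *$a$-supply* is a random set $A\subseteq[m]$, independent of the bidder's type, with $\Pr[j\in A]=a$ for every $j$. These events may be correlated. For $h\in\mathbb R^m_+$ and $B\ge0$,
$$\mathbb E\min\{h(A),B\}\ge a\min\{|h|,B\},\tag{3}$$
because the concave function $\min\{y,B\}$ lies above its chord on $[0,|h|]$.

A *sale* is a one-bidder mechanism that allocates only items of $A$, with the report made before $A$ is seen. We describe sales by *menus*. The bidder picks an *option*, consisting of an admissible report and possibly further parameters. She then sees a random offer of items from $A$, each with a price, and keeps any affordable subset.

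**Observation 1.** *Fix an optimal strategy in a menu for each type. The sale that plays the reported type's strategy, and awards what that type would keep, is return-proof. If offers may also carry an entry fee that the bidder can decline, the sale is withdrawal-proof.*

Indeed, the sale is feasible because keeping nothing is always possible. Admissibility is transitive, so misreporting and then returning items, or withdrawing, amounts to a strategy that the bidder already had in the menu.

Given costs $c\in\mathbb R^m_+$, the *profit* of a sale is its expected revenue minus $c\cdot y$, where $y_j$ is the probability that it sells item $j$.

**Lemma 2.** *Let $a\in(0,1)$, $g_i\in\mathbb R$ and $d_i\in\mathbb R_+^m$, with $\sum_id_{ij}<1-a$ for all $j$. Suppose that for every bidder $i$, every $a$-supply and every $c\ge0$, some return-proof sale has profit at least $g_i-c\cdot d_i$. Then $\mathrm{RET}\ge\sum_ig_i$. The same holds for withdrawal-proof sales and $\mathrm{WD}$.*

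*Proof.* Fix $i$ and a supply. Mixtures of return-proof sales are return-proof. So the closure $C$ of the set of their pairs $(\mathrm{rev},y)$ is compact and convex.

Suppose that $C$ misses $\{\mathrm{rev}\ge g_i,\ y\le d_i\}$. Strict separation gives $\mu\ge0$ and $c\ge0$ such that $\mu\,\mathrm{rev}-c\cdot y<\mu g_i-c\cdot d_i$ on $C$. The empty sale rules out $\mu=0$, and dividing by $\mu$ contradicts the hypothesis. Hence for every $\epsilon>0$ some sale has revenue at least $g_i-\epsilon$ and $y_j\le d_{ij}+\epsilon$ for all $j$.

Now visit the bidders in order. For small $\epsilon$, item $j$ is still unsold at bidder $i$'s turn with some probability $\sigma_{ij}\ge a$. Put each unsold item $j$ into her supply with probability $a/\sigma_{ij}$. This is an $a$-supply, and her report does not affect it. Run the sale found above for this supply. The resulting auction is return-proof and earns at least $\sum_ig_i-n\epsilon$. The proof for withdrawals is identical. ∎

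### 2.2 A Single Bidder

**Proposition 3.** *If $n=1$, then $\mathrm{OPT}\le2\,\mathrm{WD}$, and for every $M>0$,*
$$\mathrm{OPT}\le\big(1+(1+m/M)\ln(1+M)\big)\,\mathrm{RET}.$$

*Proof.* By (1) and (2), the function
$$f(s)=v\cdot x(s)-\min\{p(s),|v|\}$$
is maximized over admissible reports at $s=t$. To see this when $p(s)>|v|$, note that $f(s)\le0\le f(t)$.

For withdrawals, toss a fair coin. Either give the lottery $x(s)$ for free, or offer all items for the fee $p(s)$. The utility of $s$ is at most $(|v|+f(s))/2$, with equality at $s=t$. The revenue is $R/2$.

For returns, let $\kappa=M/(M+m)$, $L=\ln(1+M)$ and $\theta_s=p(s)/(M+m)$. An option is a report $s$ together with tokens $w\in\mathbb R^m_+$ satisfying $|w|\le M$. With probability $\kappa/(\kappa+L)$, give the lottery $x(s)$ for free. Otherwise draw $\rho$ with density $1/(\rho L)$ on $[1,1+M]$, and offer every item with $1+w_j>\rho$ at price $\theta_s\rho$.

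Ignore the budget for now. Declining an item when its price exceeds $v_j$ has the same effect as lowering $w_j$. So the best utility from $s$, multiplied by $\kappa+L$, is $\kappa\,v\cdot x(s)+G(\theta_s)$, where
$$G(\theta)=\max_{w\ge0,\ |w|\le M}\sum_j\big(v_j\ln(1+w_j)-\theta w_j\big).$$
If $0<\theta\le|v|/(M+m)$, then $\sum_j(v_j/\theta-1)^+\ge M$. Some maximizer then has $|w|=M$ and declines nothing, and so $G(\theta)=G(0)-M\theta$.

Since $G$ is nonincreasing, the scaled utility of $s$ is at most $G(0)+\kappa f(s)$, with equality at $s=t$. Under $s=t$ the offered prices total at most $\theta_t(M+m)=p(t)\le b$, so this strategy is affordable and optimal. Its expected payment is $M\theta_t/(\kappa+L)=p(t)/(1+L/\kappa)$. ∎

Taking $M=m\ln m$ gives the factor $\ln m+\ln\ln m+O(1)$. Letting $M\to0$ gives $m+1$, which is $3$ for two items.

## 3 Main Results

Section 3.1 proves the general upper bound, and Section 3.2 matches it. Section 3.3 treats values that are comparable to budgets. Section 3.4 gives the algorithm.

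### 3.1 The Upper Bound

Set
$$\delta=\frac3{\sqrt{\ln m}},\quad M=\frac m{\delta^2},\quad L=\ln(1+M),\quad \Lambda=1+L,\quad a=1-3\delta,\quad \alpha=\frac{a(1-\delta)}\Lambda .$$
We may assume that $m$ is large enough that $\delta\le1/12$. Otherwise, add a constant number of items that nobody values. A return-proof mechanism charges nothing for them, so they can be removed afterwards. Note that $\delta^2\Lambda\ge8$ and $\alpha\le1/\Lambda$.

Fix a bidder, an $a$-supply $A$, and costs $c$ with $|c|\le\delta R/8$. Larger costs are handled in Theorem 8. Define *base prices* $e=4c$, so that $|e|\le\delta R/2$. Give each report $s$, including $\emptyset$, the *floor*
$$\theta_s=\frac{(1-\delta)\max\{p(s),R\}}M .$$

**The menu.** An option is an admissible $s$ together with tokens $w\ge0$ satisfying $|w|\le M$. The offer is one of the following.

1. **Clearance**, with probability $\delta$. Every $j\in A$ is offered at price $e_j/2$.
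2. **Lottery**, with probability $(1-\delta)/\Lambda$. Each $j\in A$ is offered independently with probability $x_j(s)$, at price $e_j+\theta_s$.
3. **Shop**, with probability $(1-\delta)L/\Lambda$. A *surcharge* $r$ is drawn with density $1/(rL)$ on $[\theta_s,(1+M)\theta_s]$. Every $j\in A$ with $\theta_s(1+w_j)>r$ is offered at price $e_j+r$.

Every price covers the item's cost, and the clearance does not depend on the option. We measure the other two branches in units of $(1-\delta)/\Lambda$. The lottery then has weight $1$ and the shop has weight $dr/r$.

**The bidder's strategy.** Fix a type $t=(v,b)$, and write $x=x(t)$ and $p=p(t)$. Define
$$u_j=(\min\{v_j,b\}-e_j)^+,\qquad D(r)=\sum_j(u_j-r)^+ .$$
Let $\theta^*\ge0$ be the unique solution of $M\theta^*=D(\theta^*)$.

At a surcharge above $u_j$, item $j$ is unaffordable or unwanted. So at floor $\theta$, tokens beyond $\bar w_j(\theta)=(u_j-\theta)^+/\theta$ are useless. Note that $|\bar w(\theta)|\le M$ exactly when $\theta\ge\theta^*$.

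An optimal option exists, since utility is continuous in $w$. Choose one, $(s,w)$, with the smallest floor. Additional tokens only enlarge the offer, so we may also assume that
$$w\le\bar w(\theta_s),\qquad\text{and either } w=\bar w(\theta_s)\text{ or }|w|=M.\tag{4}$$
The first two lemmas show that the chosen floor is neither too high nor too low.

**Lemma 4.** $\theta_s\le3\max\{\theta^*,\theta_\emptyset\}$.

*Proof.* Let $W(r)$ be her optimal expected utility, subject to her budget, when all of $A$ is offered at surcharge $r$. This function is nonincreasing, and the lottery of $s$ is worth at most $W(\theta_s)$.

Let $G(\theta)$ be her best shop utility at floor $\theta$. It is also nonincreasing: for fixed $w$ and fixed $r/\theta$, a higher floor offers the same items at higher prices. Moreover,
$$G(\theta)\le\int_\theta^\infty W(r)\,\frac{dr}r .$$
Equality holds if $\theta\ge\theta^*$. In that case she can choose $\bar w(\theta)$, and every $u_j$ is at most $(1+M)\theta$.

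If the lemma failed, we would get
$$G(\theta_\emptyset)\ge G(\theta_s/3)\ge G(\theta_s)+W(\theta_s)\ln3\ge G(\theta_s)+W(\theta_s).$$
Then $\emptyset$ would be optimal too, and it has a smaller floor. ∎

**Lemma 5.** $M\theta_s\ge(1-2\delta)p-e\cdot x/\delta$.

*Proof.* This is immediate if $\theta_s\ge\theta_t$. So let $\Delta=M(\theta_t-\theta_s)>0$. Then $\theta_t>\theta_\emptyset$, which means that $p>R$ and $M\theta_t=(1-\delta)p$.

Compare the options $(s,w)$ and $(t,w)$. Under either one, the prices in any lottery or shop offer total at most
$$|e|+(M+m)\theta_t\le\delta p/2+(1+\delta^2)(1-\delta)p\le p\le b .$$
So the budget plays no role in the comparison.

For fixed $\rho=r/\theta$, the two shops offer the same items. Switching to $t$ and keeping the same items costs at most
$$a(\theta_t-\theta_s)\sum_j\int_1^{1+w_j}d\rho\le a\Delta .$$
The lottery of $t$ is worth at least $a(v\cdot x-e\cdot x-m\theta_t)$. That of $s$ is worth at most $a\,v\cdot x(s)$. Optimality of $s$, inequality (2) and $m\theta_t\le\delta^2p$ therefore give
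$$\Delta\ge p-p(s)-e\cdot x-\delta^2p .$$
The definition of the floors gives $\Delta\le(1-\delta)(p-p(s))$, and so $p-p(s)\ge(1+\delta)\Delta$. Hence $\Delta\le e\cdot x/\delta+\delta p$. The lemma follows from $M\theta_s=(1-\delta)p-\Delta$. ∎

Write $\theta=\theta_s$. The number $z_j=\theta(1+w_j)$ acts as her bid on item $j$. Define
$$Z=\sum_j(z_j-\theta/\delta)^+,\qquad Y=(1-3\delta)p-\frac{e\cdot x}\delta-\frac{3\theta_\emptyset|x|}\delta .$$

**Lemma 6.** $Z\ge Y$.

*Proof.* If $|w|=M$, then $Z\ge M\theta-m\theta/\delta=(1-\delta)M\theta$, which is at least $Y$ by Lemma 5.

Otherwise (4) gives $z_j=\max\{\theta,u_j\}$, so $Z=D(\theta/\delta)$. By Lemma 4, it suffices to show that $D(3\theta_\emptyset/\delta)\ge Y$ and $D(3\theta^*/\delta)\ge Y$. By (1), for all $r\ge0$,
$$D(r)\ge\sum_jx_j\big(\min\{v_j,b\}-e_j-r\big)\ge p-e\cdot x-r|x| .$$
This proves the first inequality. For the second,
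$$D(3\theta^*/\delta)\ge D(0)-3m\theta^*/\delta=D(0)-3\delta D(\theta^*)\ge(1-3\delta)D(0)\ge Y.\qquad∎$$

It remains to turn bids into payments, although the budget may force her to decline items.

**Lemma 7.** *The expected profit from type $t$ is at least $\alpha Y$.*

*Proof.* Let $J=\{j:u_j>0\}$. By (1), $Y\le(1-3\delta)b$.

*Case 1: $e(J)>\delta b$.* In the clearance, every item of $J$ costs less than its value and less than $b/2$. So she either keeps all of $J\cap A$ or spends more than $b/2$. By (3), her expected spending in that branch is at least $a\delta b/2$, and half of it is profit. The clearance thus contributes at least $a\delta^2b/4\ge ab/\Lambda\ge\alpha Y$.

*Case 2: $e(J)\le\delta b$.* Fix $A$. Let $B=(1-\delta)b$ and $N(r)=|\{j\in A:z_j>r\}|$. By (4), every item offered in the shop lies in $J$ and gives her positive utility. If she keeps $k$ items and declines another, it must be that $(k+1)r>B$. So she keeps at least $\min\{N(r),\lfloor B/r\rfloor\}$ items. In our units, her surcharges total at least
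$$I=\int_\theta^\infty\min\{N(r),\lfloor B/r\rfloor\}\,dr .$$

If $N(r)\le\lfloor B/r\rfloor$ for all $r\ge\theta/\delta$, then $I\ge\sum_{j\in A}(z_j-\theta/\delta)^+$.

Otherwise, take $r_0\ge\theta/\delta$ with $N(r_0)\ge k:=\lfloor B/r_0\rfloor+1$. Some $u_j$ exceeds $r_0$, so $r_0\le b$. Since $B/k<r_0$, the integrand is at least $k$ whenever $\theta\le r\le B/k$. Therefore
$$I\ge B-k\theta\ge B-\delta kr_0\ge B-\delta(B+r_0)\ge(1-3\delta)b .$$

For every $A$, then, $I\ge\min\{\sum_{j\in A}(z_j-\theta/\delta)^+,\ (1-3\delta)b\}$. By (3) and Lemma 6, $\mathbb E[I]\ge aY$. Multiplying by the unit $(1-\delta)/\Lambda$ completes the proof. ∎

Combining Lemmas 2 and 7 gives the upper bound.

**Theorem 8.** *For $m\ge2$ items and any number of independent additive bidders with budgets,*
$$\mathrm{OPT}\le\big(\ln m+O(\sqrt{\ln m})\big)\,\mathrm{RET},$$
*where the hidden constant is absolute. The same bound therefore holds with $\mathrm{WD}$ in place of $\mathrm{RET}$.*

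*Proof.* We apply Lemma 2 with
$$g_i=\alpha\Big((1-3\delta)R_i-\frac{3\delta R\,|\bar x_i|}m\Big),\qquad d_{ij}=\delta\Big(\bar x_{ij}+\frac{R_i}R\Big).$$
Here $\sum_id_{ij}\le2\delta<1-a$.

If $|c|>\delta R/8$, then $c\cdot d_i\ge\delta^2R_i/8\ge R_i/\Lambda\ge g_i$, so the empty sale suffices.

Otherwise use the menu above and Observation 1. We have $\alpha\,e\cdot x/\delta\le\delta\,c\cdot x$ and $\theta_\emptyset\le\delta^2R/m$. Averaging Lemma 7 over types therefore gives profit at least $g_i-\delta\,c\cdot\bar x_i\ge g_i-c\cdot d_i$.

Since $\sum_i|\bar x_i|\le m$, we conclude that
$$\mathrm{RET}\ge\alpha(1-6\delta)R\ge(1-10\delta)R/\Lambda .$$
Finally, $\Lambda=\ln m+O(\ln\ln m)$, and $R$ can be taken arbitrarily close to $\mathrm{OPT}$. ∎

### 3.2 The Lower Bound

Let $n=m-1$, and fix integers $1\le K\le b\le n$. Every bidder has budget $b$. Item $m$ is the *prize*, and everyone values it at $V=2nH_K$. Bidder $i$ values item $i$ at a random $k\in[K]$ with $\Pr[k\ge l]=1/l$ for $l\in[K]$, so that $\mathbb E[k]=H_K$. All other values are zero.

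**Lemma 9.** *In this instance, $\mathrm{OPT}\ge nH_K$ and $\mathrm{WD}\le n+b$.*

*Proof.* When bidder $i$ reports $k$, give her item $i$, charge her $k$, and award her the prize with interim probability $k/V$. To do the last step, visit the bidders in order. The prize is still free at $i$'s turn with probability $\sigma_i=1-(i-1)/(2n)\ge1/2$. If it is free, award it with probability $k/(V\sigma_i)\le1$. This mechanism is feasible, and every report gives a bidder the same utility. It is therefore BIC, and it earns $nH_K$.

Now take a withdrawal-proof mechanism and fix a bidder. On report $k$, let $y_k$ and $z_k$ be her probabilities of receiving her own item and the prize. Let $p_k$ be her expected payment, and let $U_k=Vz_k+ky_k-p_k$.

Type $k$ can report $k-1$, so $U_k\ge U_{k-1}+y_{k-1}$. Type $1$ can report $k$ and withdraw unless she wins the prize, so $U_1\ge(V-b)z_k$. Together these give
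$$p_k\le bz_k+ky_k-\sum_{l<k}y_l .$$
Take expectations over $k$. The coefficient of $y_l$ is $l\Pr[k=l]-\Pr[k>l]$, which is $0$ for $l<K$ and $1$ for $l=K$. So she pays at most $b\,\mathbb E[z_k]+1$ in expectation. There is only one prize, and summing over bidders gives $b+n$. ∎

Taking $K=b=\lceil n/\ln n\rceil$ for $n\ge3$, and recalling Theorem 8, we obtain the main result.

**Theorem 10.** *There are instances with $m$ items, independent values and a common public budget in which*
$$\mathrm{OPT}\ge(\ln m-\ln\ln m-O(1))\,\mathrm{WD}.$$
*Hence, over all instances with $m$ items, the worst-case values of $\mathrm{OPT}/\mathrm{WD}$ and $\mathrm{OPT}/\mathrm{RET}$ are both $(1+o(1))\ln m$.*

**Remark 11.** For returns one bidder suffices, in line with [12, 13]. Let her values be a uniformly random permutation of $(1,\frac12,\dots,\frac1{m-1},0)$, and let her budget be at least $H_{m-1}$. Selling the grand bundle earns $H_{m-1}$.

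In a return-proof mechanism, let $y_l$ and $P_l$ be the allocation probability and expected payment for her item of rank $l$, averaged over types. She can report the worthless item at rank $k$, move ranks $k,\dots,m-1$ down one place, and return the worthless item. This misreport permutes the types, so averaging Definition 3 gives
$$P_k\le\sum_{l=k}^{m-1}\frac{y_l-y_{l+1}}l .$$
Summing over $k\in[m]$ bounds the revenue by $y_1-y_m\le1$.

### 3.3 Values Comparable to Budgets

The prize above is worth much more than any bidder can pay. For withdrawals, this is necessary.

**Theorem 12.** *If every type satisfies $v_j\le\lambda b$ for all $j$, where $\lambda\ge1$, then $\mathrm{OPT}\le64\lambda\,\mathrm{WD}$. For $\lambda,m\ge2$, the worst case of $\mathrm{OPT}/\mathrm{WD}$ over such instances is $\Theta(\min\{\lambda,\ln m\})$.*

*Proof.* Fix a bidder, a $\frac12$-supply $A$ and costs $c$, and now let $e=4\lambda c$. An option is an admissible report $s$, possibly $\emptyset$. At most one of the following offers is made.

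1. With probability $1/4$, every $j\in A$ is offered at price $2c_j$.
2. With probability $1/(4\lambda)$, each $j\in A$ is offered with probability $x_j(s)$, at price $e_j$.
3. With probability $1/(2\lambda)$, she sees $A$ and may pay the fee $p(s)/8$ to buy from it at prices $e$.

Fix a type $t$ with $x=x(t)$ and $p=p(t)$, and let $s$ be her optimal option. We claim that the profit from her is at least $(p-2e\cdot x)/(64\lambda)$. Let $u_j=(v_j-e_j)^+$ and $J=\{j:u_j>0\}$.

Suppose first that $e(J)>b/2$. In the first branch, each item of $J$ costs less than $v_j/(2\lambda)\le b/2$, and together they cost more than $b/(4\lambda)$. As in Case 1 of Lemma 7, she spends at least $b/(8\lambda)$ there in expectation. The profit is at least $b/(64\lambda)\ge p/(64\lambda)$.

Suppose next that $e(J)\le b/2$. If $u=0$, then $p\le v\cdot x\le e\cdot x$ and the claim is trivial, so assume that $u\ne0$. Give the second and third branches weights $1$ and $2$. In these branches, option $\emptyset$ yields utility $|u|$. Option $s$ yields at most $|u|/2+2\gamma|u|$, where $\gamma$ is the probability that she enters in the third branch. Hence $\gamma\ge1/4$.

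If $p(s)<p$, her budget is slack in these two branches under both $s$ and $t$. Switching to $t$ costs at most $(p-p(s))/4$ in fees. By (2), its gain in the second branch is
$$\tfrac12\,u\cdot(x-x(s))\ge\tfrac12\big(p-p(s)-e\cdot x\big).$$
So in every case $p(s)\ge p-2e\cdot x$. The fees alone earn $\gamma p(s)/(16\lambda)$, which proves the claim.

The claimed profit equals $p/(64\lambda)-c\cdot x/8$. Observation 1 and Lemma 2, with $g_i=R_i/(64\lambda)$ and $d_i=\bar x_i/8$, give the first statement. With Theorem 8, this gives the upper bound in the second.

For the lower bound, use Lemma 9 with $b=n$ and the largest $K\le n$ such that $2H_K\le\lambda$. All values are at most $\lambda b$. Either $K=n$ or $H_K>\lambda/3$, so the ratio is at least $H_K/2\ge\min\{\lambda,\ln m\}/6$. ∎

Bidders without budgets are covered by taking $\lambda=1$ and a sufficiently large public budget.

### 3.4 Computational Results

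Theorem 8 is an existence result. With verified budgets, a good return-proof auction can also be found efficiently. Assume that the types and their probabilities are listed explicitly as rationals, and consider the following program.

**Variables:**

- $y_{ij}(t)\in[0,1]$, the probability that bidder $i$ receives item $j$ on report $t$.
- $P_{ij}(t)\ge0$, her expected payment for that item.

**Constraints:**

1. $\sum_i\mathbb E[y_{ij}(t_i)]\le1$ for all $j$.
2. $P_{ij}(t)\le y_{ij}(t)\min\{v_j,b\}$ and $\sum_{j}P_{ij}(t)\le b$, for all $i$, $j$ and $t=(v,b)$.
3. $\sum_j\big(v_jy_{ij}(t)-P_{ij}(t)\big)\ge\sum_j\big(v_jy_{ij}(s)-P_{ij}(s)\big)^+$, for all $i$, all $t=(v,b)$ and all $s$ admissible for $t$.

**Maximizing:**

- $\sum_{i,j}\mathbb E[P_{ij}(t_i)]$.

With one auxiliary variable for each positive part, this is a linear program of polynomial size.

**Theorem 13.** *With verified budgets, a return-proof auction with revenue at least $\mathrm{RET}/3$ can be computed in polynomial time. Its revenue is at least $\mathrm{OPT}/((3+o(1))\ln m)$.*

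*Proof.* Every return-proof mechanism satisfies the constraints. For the second, no item is priced above a truthful bidder's value with positive probability, since she would return it. For the third, she can report $s$ and keep the items whose terms on the right are positive. Verification makes them affordable. So the optimum of the program is at least $\mathrm{RET}$.

Take an optimal solution. For a bidder and her report, price each item with $y_j>0$ at $\pi_j=P_j/y_j\le\min\{v_j,b\}$. Lay out half-open intervals of lengths $y_j$ consecutively from $0$, in order of decreasing price. Draw $\xi$ uniformly from $[0,1)$, and mark the items whose intervals contain one of $\xi,\xi+1,\dots$. Item $j$ is marked with probability $y_j$.

The item marked by $\xi$, if any, costs at most $b$. For $k\ge1$, the item marked by $\xi+k$ costs at most the average price over $[k-1,k)$. So the remaining marked items together cost at most $\sum_jy_j\pi_j\le b$. A fair coin selects one of these two groups as the bidder's request.

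Visit the bidders in order. If bidder $i$ requests an unsold item $j$, sell it to her at its price with probability $2/(3\sigma_{ij})$, where
$$\sigma_{ij}=1-\tfrac13\sum_{i'<i}\mathbb E[y_{i'j}(t_{i'})]\ge\tfrac23 .$$
By induction, $\sigma_{ij}$ is the probability that $j$ is unsold at her turn, and she receives it with interim probability $y_{ij}(t)/3$.

This auction is feasible and earns a third of the program's value. Truthful utility is a third of the left side of constraint 3. Each report fixes the price of every item, so reporting $s$ and returning optimally yields a third of the right side. The auction is therefore return-proof. The last claim follows from Theorem 8. ∎
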